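# Geometric Semantic Genetic Programming with Hashed Block Mutations Fits Any Boolean Training Set of Size τ in O(τ log τ) Expected Generations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric Semantic Genetic Programming (GSGP) varies programs through operators whose effect on the outputs is known in advance. Moraglio, Mambrini and Manzoni proved that it fits a *random* training set of polynomial size $\tau$, for any Boolean function of $n$ variables, with high probability. Their runtime bound is more than quadratic in $\tau$. We give an efficiently implementable mutation that, given $\tau\ge2$, fits *every* training set in at most $\lceil \tau/\ln 2\rceil(\log_2\tau+4)$ expected generations.

We also prove lower bounds, for growing $\tau\le 2^{n/2}$, against hill climbers that start from a fixed program, accept only strict improvements and do not see the fitness of rejected offspring. The order $\tau\log\tau$ is optimal among all of them. The leading constant is optimal among those whose mutations change at most a fraction $\tau^{-1+o(1)}$ of the truth table.

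## 1. INTRODUCTION

In traditional Genetic Programming (GP), a small change to the text of a program can have an arbitrary effect on its behaviour. For this reason, runtime analyses of GP have mostly dealt with particular targets, such as conjunctions and parities. Lissovoi and Oliveto [10] survey this work, and Dang et al. [5] have recently extended it to Cartesian GP.

Geometric Semantic Genetic Programming [12] uses operators that act in a prescribed way on the output vector of a program. On Boolean functions of $n$ variables, the search becomes a OneMax problem on $2^n$ bits, of which only the $\tau$ bits in the training set matter. The positions of these bits are hidden. Flipping each bit with probability $1/\tau$ would solve the problem in $O(\tau\log\tau)$ generations, but for polynomial $\tau$ the offspring would be exponentially large.

Moraglio, Mambrini and Manzoni [14] overcame this obstacle with block mutations. Their main result [14, Theorem 4] concerns Fixed Block Mutation (FBM), which partitions the inputs once into $b$ blocks. If $\tau=n^c$ examples are sampled uniformly and $b=n^{2c+\epsilon}$, then with high probability no two examples share a block, and GSGP fits them in $O(b\log b)$ generations. So the guarantee needs random examples, it can fail, and it is more than quadratic in $\tau$. Each of the four block mutations in [14] fails, or needs exponential time, on some training set of size $n+1$.

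Later work carried the analysis over to regression [13]. Corus and Oliveto [4] studied generalisation, and designed variants that learn conjunctions, disjunctions and functions of constant size under the uniform distribution. To our knowledge, the theorem of [14] is still the best guarantee for an efficient semantic mutation on the class of all Boolean functions. For OneMax with $\tau$ hidden relevant bits, where the size of offspring is not an issue, Einarsson et al. [6] showed that the (1+1) EA with the best adaptive mutation rate takes $(1\pm o(1))e\tau\ln\tau$ generations.

We remove the three limitations of the FBM theorem together. Our Rehashed Block Mutation fits every training set with probability one, in expected time at most
$$\frac{\tau\ln\tau}{\ln^2 2}+O(\tau),\qquad \frac1{\ln^22}\approx 2.08 .$$
This is faster even than the idealised bitwise mutation. We then prove a lower bound for hill climbers with arbitrary adaptive mutation and unlimited memory. It assumes growing $\tau\le2^{n/2}$, a fixed initial program, strict selection, and no access to the fitness of rejected offspring. It matches the upper bound within a factor $3+o(1)$, and within a factor $1+o(1)$ for local mutations. We also show that one of the operators of [14], suitably tuned, takes $O(\tau\log\tau)$ generations on almost all training sets of growing size $\tau\le2^{n/3}$. An average-case analysis of these operators was left open there. All our results concern fitting, and none concerns generalisation.

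Several ingredients come from other fields. Isolation by random parity equations is due to Valiant and Vazirani [15], and we use polynomial hashing as in Wegman and Carter [16]. A load of $\ln 2$ keys per cell is the familiar optimum for Bloom filters [2]. Mézard and Toninelli [11] derived the constant $1/\ln^22$ as a lower bound in two-stage group testing from a correlation inequality, and Aldridge [1] used a related averaging argument. Those arguments deal with tests fixed in advance. The main work in our lower bound is to handle mutations that adapt to the run, and fitness changes in which repaired and damaged examples cancel.

Section 2 describes the setting. Section 3 defines the mutations and bounds their runtime. Section 4 proves the lower bounds. Section 5 gives a summary and open questions.

## 2. GEOMETRIC SEMANTIC GENETIC PROGRAMMING

### 2.1 Search on Boolean Functions

Let $\Omega=\{0,1\}^n$, and write $\mu(A)=|A|/2^n$ for $A\subseteq\Omega$. A *Boolean problem* is a function $P:\Omega\to\{0,1\}$. A *training set* is a set $S\subseteq\Omega$ of $\tau\ge2$ inputs, labelled by $P$. It is *uniformly sampled* if $S$ is a uniformly random subset of size $\tau$. The fitness of a program $X$, to be minimised, is
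$$f(X)=|\{x\in S: X(x)\ne P(x)\}|.$$
We call the examples counted here *wrong*, and the others *right*.

GSGP keeps one parent and evaluates one offspring per generation. As in the experiments of [14], selection is *strict*: the offspring replaces the parent only if its fitness is smaller. Our upper bounds on the runtime also hold if ties are accepted. The *runtime* is the number of generations until the fitness is zero.

The operators do not see $S$, but their parameters may depend on $\tau$, as for FBM. If $\tau$ is unknown, two evaluations reveal it, because $\tau=f(\mathrm{False})+f(\mathrm{True})$.

### 2.2 Semantic Mutation Operators

A mutation draws a Boolean function $M$, the *mask*, whose satisfying inputs form its *block*. A *forcing* mutation returns $X\vee M$ or $X\wedge\overline M$, each with probability $1/2$. A *flipping* mutation returns $X\oplus M$. A block *isolates* an example if it contains that example and no other.

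FBM needs a single partition that isolates all examples at once, and the birthday paradox makes this expensive. The following standard fitness-level argument shows that it is enough to isolate them at different times.

**LEMMA 1.** *Suppose that in every generation, whatever the history, each example is isolated with probability at least $q$. Then GSGP with forcing mutation has expected runtime at most $2(1+\ln\tau)/q$.*

PROOF. With probability at least $q/2$, a given wrong example is isolated and forced to its label. These events are disjoint for different examples. At fitness $k$, an improvement therefore has probability at least $kq/2$. The fitness never increases, so the expected runtime is at most $\sum_{k=1}^\tau 2/(kq)$. □

## 3. RUNTIME ANALYSIS OF SEMANTIC MUTATIONS

We consider three mutations, in increasing order of strength. The first is fast on random training sets, the second is fast on all training sets, and the third improves the leading constant.

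### 3.1 Varying Block Mutation

**DEFINITION 1.** ***Varying Block Mutation (VBM)*** [14]: *Choose a uniformly random set of $v$ variables, and force on a uniformly random minterm of these variables.* ***Multiple Size Block Mutation (MSBM)*** *does the same after drawing $v$ uniformly from $\{0,\dots,n\}$.*

**THEOREM 1.** *Let $\tau\to\infty$ with $\tau\le2^{n/3}$. With probability $1-o(1)$, a uniformly sampled $S$ has the following property for all problems $P$ and all initial programs. The expected runtime is at most $32\tau(1+\ln\tau)$ for VBM with $v=\lceil\log_2\tau\rceil+2$, and at most $32(n+1)\tau(1+\ln\tau)$ for MSBM.*

PROOF. Draw $x_1,\dots,x_\tau$ independently and uniformly. Let $w(x,y)$ be the probability that $x$ and $y$ agree on a random set of $v$ variables. Then $w(x,y)\le(1-HD(x,y)/n)^v$, where $HD$ is the Hamming distance. For fixed $x$ and uniform $y$, the mean of $w(x,y)$ is $2^{-v}$.

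Call $x$ and $y$ *close* if $HD(x,y)\le n/20$. By the entropy bound on Hamming balls, a random pair is close with probability at most $2^{-0.7n}$. So a close pair of examples exists with probability at most $\tau^22^{-0.7n}=o(1)$. A pair that is not close has $w(x,y)\le(19/20)^v\le\tau^{-0.07}$.

Fix $x_i$, and sum $w(x_i,x_j)$ over $j\ne i$, counting close pairs as zero. The terms are independent and lie in $[0,\tau^{-0.07}]$. The mean of the sum is at most $\tau2^{-v}\le1/4$. By the Chernoff bound, the sum exceeds $1/2$ with probability at most $\exp(-\tau^{0.07}/12)$. Hence, with probability $1-o(1)$, no pair is close and
$$\sum_{j\ne i}w(x_i,x_j)\le\tfrac12\qquad\text{for all } i .$$
This event implies that the inputs are distinct, so sampling without replacement can only make it more likely.

On this event, the chosen variables separate $x_i$ from all other examples with probability at least $1/2$. The minterm then matches $x_i$ with probability $2^{-v}\ge1/(8\tau)$. Lemma 1 applies with $q=1/(16\tau)$. MSBM chooses this value of $v$ with probability $1/(n+1)$. □

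### 3.2 Affine Block Mutation

Short minterms rarely separate examples that are close to each other. A random parity separates any two inputs with probability $1/2$, whatever their distance.

**DEFINITION 2.** ***Affine Block Mutation (ABM):*** *Let $v=\lceil\log_2\tau\rceil+1$. Draw a uniformly random binary $v\times n$ matrix $A$ and, independently, a uniformly random $a\in\{0,1\}^v$. Force on the block $\{x:Ax=a\}$, with arithmetic modulo 2.*

The mask is a minterm in $v$ random parities. As a tree over AND, OR and NOT, it has $O(n^2\log\tau)$ nodes.

**THEOREM 2.** *For every training set and every initial program, GSGP with ABM has expected runtime at most $16\tau(1+\ln\tau)$.*

PROOF. An example $x$ lies in the block with probability $2^{-v}\ge1/(4\tau)$. This event is independent of $A$. Given it, another example $y$ lies in the block exactly when $A(x\oplus y)=0$, which has probability $2^{-v}\le1/(2\tau)$. By the union bound, Lemma 1 applies with $q=1/(8\tau)$. □

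### 3.3 Rehashed Block Mutation

FBM keeps its partition forever, while ABM draws an unrelated block in each generation. It is better to keep a partition until each of its blocks has been tried once. Let
$$b=\lceil\tau/\ln2\rceil,\qquad \ell=\lceil3\log_2\tau\rceil+4 .$$
We identify $\ell$-bit strings with the elements of the field $GF(2^\ell)$, and also with the integers $0,\dots,2^\ell-1$.

**DEFINITION 3.** ***Rehashed Block Mutation (RBM):*** *The run is divided into sweeps of $b$ generations. At the start of each sweep, independently draw a uniformly random binary $\ell\times n$ matrix $L$ and a uniformly random polynomial $g$ of degree at most $\ell$ over $GF(2^\ell)$. Put*
$$h(x)=g(Lx)\bmod b .$$
*Generation $i$ of the sweep, for $i=0,\dots,b-1$, flips the current parent on the block $\{x:h(x)=i\}$.*

Table 1 shows an example.

*Table 1: Two sweeps with $\tau=4$ and $b=6$. In the first sweep, flipping block 3 would repair $x_2$ and damage $x_3$, so that offspring is rejected. The second sweep isolates $x_2$.*

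| Example | Initially | First block | After sweep 1 | Second block | After sweep 2 |
|---|---|---|---|---|---|
| $x_1$ | wrong | 0 | right | 2 | right |
| $x_2$ | wrong | 3 | wrong | 4 | right |
| $x_3$ | right | 3 | right | 1 | right |
| $x_4$ | wrong | 5 | right | 2 | right |

For RBM we store programs as circuits with gates of fan-in at most two, so that all masks of a sweep share one copy of $h$. By Horner's rule, $h$ needs $O(n\ell+\ell^3)$ gates. Each mutation needs only $O(\ell)$ further gates.

**LEMMA 2.** *For every $S$ and every $x\in S$, the probability that $x$ shares its block with another example is at most $\theta=\frac12+\frac1{8\tau}$.*

PROOF. We have $2^\ell\ge16\tau^3$. So $L$ fails to be injective on $S$ with probability at most $\binom\tau2 2^{-\ell}\le1/(32\tau)$.

Condition on an $L$ that is injective on $S$, and on the value $g(Lx)$. The values of $g$ at any $\ell+1$ distinct points are independent and uniform. Hence the $\tau-1$ events $h(y)=h(x)$, for $y\in S\setminus\{x\}$, are $\ell$-wise independent. They have a common probability $p\le1/b+2^{-\ell}$, and $(\tau-1)p\le1$.

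Truncate the inclusion-exclusion formula for the probability that none of them occurs, once at order $\ell-1$ and once at order $\ell$. The two sums are the same as for fully independent events. By the Bonferroni inequalities, they enclose both this probability and $(1-p)^{\tau-1}$. They differ by
$$\binom{\tau-1}{\ell}p^\ell\le\frac1{\ell!}\le2^{-\ell}\le\frac1{32\tau}.$$
Finally, $(\tau-1)/(b-1)\le\tau/b\le\ln2$, so
$$(1-p)^{\tau-1}\ge\Big(1-\frac1b\Big)^{\tau-1}-\tau2^{-\ell}\ge e^{-\frac{\tau-1}{b-1}}-\frac1{32\tau}\ge\frac12-\frac1{32\tau}.$$
The three error terms add up to less than $1/(8\tau)$. □

**THEOREM 3.** *For every $n$, every Boolean problem, every training set of size $\tau\ge2$ and every initial program, GSGP with RBM fits the training set with probability one. Its expected runtime is at most*
$$\lceil\tau/\ln2\rceil\,(\log_2\tau+4).$$
*For every integer $s\ge0$, it needs more than $\lceil\log_2\tau\rceil+s$ sweeps with probability at most $e^{1/4}(9/16)^s$. Under strict selection, the expected number of gates added to the initial program is $O(\tau\log\tau+n\log^2\tau)$.*

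PROOF. Let $k_s$ be the fitness after $s$ sweeps. The blocks of a sweep are disjoint. So a block that starts the sweep with $w$ wrong and $c$ right examples ends it with $\min(w,c)$ wrong examples. In particular, no block gains wrong examples, and an isolated example ends up right.

Hence $k_{s+1}$ is at most the number of the $k_s$ wrong examples that the new partition does not isolate. This partition is independent of the past. Lemma 2 gives $E[k_{s+1}]\le\theta E[k_s]$, and so $\Pr[k_s>0]\le\tau\theta^s$.

Let $s_0=\lceil\log_2\tau\rceil\le\tau$. Then $\tau\theta^{s_0}\le(1+\frac1{4\tau})^{s_0}\le e^{1/4}$. Since $\theta\le9/16$, the tail bound follows. The expected number of sweeps is
$$\sum_{s\ge0}\Pr[k_s>0]\le s_0+\tfrac{16}{7}e^{1/4}<\log_2\tau+4 .$$
Under strict selection at most $\tau$ offspring are accepted, and each adds $O(\ell)$ gates. Each sweep adds $O(n\ell+\ell^3)$ gates. This gives the bound on the size. □

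## 4. LIMITS OF SEMANTIC MUTATIONS

Two questions remain. Could much simpler masks work on all training sets? Could a more elaborate mutation be faster?

### 4.1 Masks of Constant Depth

The training set of [14, Proposition 1] consists of an input and its $n$ neighbours. We show that a suitable translate of it defeats every non-adaptive operator with small masks of constant depth. The link between sensitivity and random restrictions that we use is classical [9].

A *$p$-random restriction* leaves each variable free with probability $p$ and otherwise fixes it to a uniform bit, independently. We need the following consequence of a theorem of Harsha, Molli and Shankar [8, Theorem 1.1]. For fixed $c$ and $d$ there is $\Gamma=O(\log^dn)$, $\Gamma\ge1$, with this property: under a $p$-random restriction, an AND/OR formula over literals of depth at most $d+1$ and size at most $n^c$ has decision-tree depth at least $s$ with probability at most $(p\Gamma)^s$. The fan-in here is unbounded.

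**PROPOSITION 1.** *Let GSGP start from False and force or flip on masks of this depth and size. Suppose that the sequence of masks is drawn independently of the training set, with any joint distribution. Then on some training set of size $n+1$, the runtime is $2^{\Omega(n/\log^dn)}$ with probability $1-o(1)$, even if ties are accepted.*

PROOF. Choose an input $z$ uniformly. Label $z$ with 1 and its $n$ neighbours with 0. The first accepted mutation that changes a training output must have a block containing $z$ and at most one neighbour of $z$. Call $z$ *sensitive* for such a mask.

Fix a mask, and let $p=1/(2\Gamma)$ and $s=\lfloor pn/2\rfloor$. Generate a $p$-random restriction by choosing the free variables independently of $z$ and fixing the others as in $z$. For large $n$, at least $s+1$ variables are free with probability at least $1/2$. If in addition $z$ is sensitive, the restricted mask has a point at which at least $s$ different single-bit changes alter its value. Its decision-tree depth is then at least $s$.

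Therefore $z$ is sensitive with probability at most $2\cdot2^{-s}$. A union bound over the first $2^{s/2}$ masks, followed by averaging over $z$, completes the proof. □

### 4.2 Arbitrary Hill Climbers

We now allow any representation and any amount of computation.

**DEFINITION 4.** ***Hill climber:*** *A hill climber starts from a fixed program $X_0$ and uses strict selection. It creates each offspring by an arbitrary randomised rule with unlimited memory. It knows $n$, $\tau$, which offspring were accepted, and the fitness of every parent so far. It receives no other information about the training set.*

*It is* ***local*** *if there is $\rho=\tau^{o(1)}$, $\rho\ge1$, such that the following holds with probability $1-o(1)$, uniformly over training sets: each of the first $3\tau\ln\tau$ offspring differs from its parent on a set of measure at most $\rho/\tau$.*

Under strict selection and from a fixed start, all mutations of [14] and of Section 3 give hill climbers. So do subtree mutation, and mutations whose parameters depend on time, on the fitness of the parent or on past successes.

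**THEOREM 4.** *Fix $0<\varepsilon<1/3$, and let $\tau\to\infty$ with $\tau\le2^{n/2}$. For every hill climber there is a Boolean problem $P$ such that, on a uniformly sampled training set, with probability $1-o(1)$ the runtime exceeds*
$$(\kappa-\varepsilon)\frac{\tau\ln\tau}{\ln^22},$$
*where $\kappa=1$ if the hill climber is local and $\kappa=1/3$ otherwise.*

The hard problem differs from $X_0$ on a sparse random set, so few offspring can ever be accepted. We uncover the examples in a small region that contains all accepted changes. We then show that, given everything the hill climber has seen, wrong examples are very likely to remain outside this region. Throughout, let
$$T=\Big\lfloor(\kappa-\varepsilon)\frac{\tau\ln\tau}{\ln^22}\Big\rfloor,\quad k=\lceil\tau^{\kappa-\varepsilon/2}\rceil,\quad m=\tau-k,\quad r=\lceil6/\varepsilon\rceil,\quad\delta=\frac1{\ln\tau}.$$
Implied constants may depend on $\varepsilon$.

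#### 4.2.1 Poisson training sets

For each $x\in\Omega$, let $C(x)$ and $W(x)$ be Poisson variables with means $m2^{-n}$ and $k2^{-n}$, all independent. They count the examples at $x$ on which $X_0$ is right and wrong, respectively. We extend $C$ and $W$ additively to sets, and put $\nu=C-W$. We identify a program with the set $Y$ on which it differs from $X_0$. Its fitness is then
$$C(Y)+W(\Omega\setminus Y)=W(\Omega)+\nu(Y).$$

A *transcript* is a sequence $\sigma=(\sigma_1,\dots,\sigma_T)$ of non-negative integers. Here $\sigma_t$ is the fitness gain in generation $t$, and $\sigma_t=0$ means rejection. A *strategy* is a deterministic rule that computes offspring $t$ from $\sigma_1,\dots,\sigma_{t-1}$. In the local case, we require every offspring of a strategy to differ from its parent on measure at most $\rho/\tau$. Fix a strategy. All estimates below are uniform in this choice.

A transcript $\sigma$ determines the parent $Z_t$ and the offspring $Y_t$ of each generation. Let $R_0$ be the union of the accepted offspring. It contains every parent. The run has transcript $\sigma$ if and only if
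$$\nu(Z_t)-\nu(Y_t)=\sigma_t\qquad\text{for all accepted }t \tag{1}$$
and $\nu(Y_t)\ge\nu(Z_t)$ for all rejected $t$. Condition (1) depends only on the counts in $R_0$. For $R\supseteq R_0$, define
$$j_t=\nu(Z_t)-\nu(Y_t\cap R),\qquad\lambda_t=m\,\mu(Y_t\setminus R).$$
The condition on rejected generations then reads
$$\nu(Y_t\setminus R)\ge j_t\qquad\text{for all rejected }t. \tag{2}$$

Let $F$ be the event that $W(\Omega\setminus R_0)=0$ for the actual transcript. If the run reaches fitness zero, then $F$ occurs. We will show that $\Pr[F]\le\tau^{-3+o(1)}$.

Call a transcript *short* if its total gain is at most $2k$. There are at most $(T+1)^{2k}=e^{O(k\ln\tau)}$ short transcripts. The actual transcript is short whenever $W(\Omega)\le2k$.

#### 4.2.2 Uncovering a small region

Given $R$ and the counts in it, call a rejected generation $t$ *risky* if
$$j_t\ge1\qquad\text{and}\qquad\Pr[\mathrm{Poi}(\lambda_t)<j_t+r]>\frac1{4(1+\lambda_t)}.$$
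For every short $\sigma$, whether or not it is the actual transcript, we define the *exploration of $\sigma$*.

1. Set $R=R_0$ and uncover the counts in $R$. Abort unless (1) holds and $W(R_0)\le2k$.
2. While a risky generation exists, take the first one, $t$, and uncover the counts in $Y_t\setminus R$. Abort if $C(Y_t\setminus R)<j_t$ or $W(Y_t\setminus R)>0$. Otherwise add $Y_t$ to $R$, and recompute all the values $j$ and $\lambda$.

Once $Y_t$ has been added, $j_t\le0$ holds for good, so the exploration terminates. If it does not abort, its *outcome* is the final set $R$ together with the counts in $R$. If $F$ occurs and $W(\Omega)\le2k$, then by (1) and (2) the exploration of the actual transcript does not abort.

**LEMMA 3.** *With probability $1-\tau^{-\omega(1)}$, the exploration of every short transcript either aborts or ends with $\mu(R)\le\delta$.*

PROOF. By the union bound, it suffices to show that the failure probability for one short $\sigma$ is $e^{-\Omega(k\ln^2\tau)}$.

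We first bound $R_0$. At most $2k$ offspring are accepted. In the local case, this gives $\mu(R_0)\le2k\rho/\tau\le\delta/2$. In the general case, suppose that step 1 does not abort. By (1), each accepted $Y_t$ has $\nu(Y_t)<0$, so $C(Y_t)\le W(R_0)\le2k$. Thus $C(R_0)\le4k^2=o(\delta\tau)$. If $\mu(R_0)>\delta/2$, this has probability $e^{-\Omega(\delta\tau)}$, which is small enough.

Now consider an iteration of step 2, and write $j=j_t$ and $\lambda=\lambda_t$. For $\lambda\ge50$,
$$\Pr[\mathrm{Poi}(\lambda)\le\lambda/2]\le e^{-\lambda/8}\le\frac1{4(1+\lambda)}.$$
As $t$ is risky, it follows that $\lambda\le\max\{50,2(j+r)\}\le Kj$, where $K=50+2r$. Also $j\le W(R)=W(R_0)\le2k$, because $\nu(Z_t)\le0$. In the local case $\lambda\le\rho$, because $Z_t\subseteq R$. So $\lambda\le\Lambda$, where $\Lambda=\rho$ in the local case and $\Lambda=2Kk$ in the general case.

For $i\ge j$ we have $\Pr[\mathrm{Poi}(\lambda)=i]\le K\Pr[\mathrm{Poi}(\lambda)=i-1]$. Therefore
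$$\Pr[\mathrm{Poi}(\lambda)<j]\ge(1+K)^{-r}\Pr[\mathrm{Poi}(\lambda)<j+r]\ge\frac{(1+K)^{-r}}{4(1+\Lambda)}.$$
Given what has been uncovered, $C(Y_t\setminus R)$ has distribution $\mathrm{Poi}(\lambda)$. So each iteration aborts with at least this conditional probability.

Let $N=\lceil(1+\Lambda)k\ln^2\tau\rceil$. The exploration survives $N$ iterations with probability $e^{-\Omega(k\ln^2\tau)}$. Fewer than $N$ iterations add measure at most
$$N\Lambda/m=O(\Lambda^2k\ln^2\tau/\tau).$$
This is $\tau^{-\varepsilon/2+o(1)}$ in the local case and $\tau^{-3\varepsilon/2+o(1)}$ in the general case. Both are below $\delta/2$ for large $\tau$. □

#### 4.2.3 Wrong examples outside the region

We use the Harris inequality [7]: increasing events determined by finitely many independent real random variables are positively correlated. We also need
$$-\lambda\ln(1-e^{-\lambda})\le\ln^22\qquad(\lambda>0). \tag{3}$$
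To see (3), put $z=e^{-\lambda}$, so that the left side is $\ln z\,\ln(1-z)$. This is symmetric about $1/2$, and its derivative has the sign of $(1-z)\ln(1-z)-z\ln z$. The latter function is concave on $[0,1/2]$ and vanishes at both ends. So the maximum is at $z=1/2$.

**LEMMA 4.** *Fix a short $\sigma$ and a possible outcome of its exploration with $\mu(R)\le\delta$. Let $B$ be the event that the exploration of $\sigma$ has this outcome and that $\sigma$ is the actual transcript. Then $\Pr[B\cap F]\le\tau^{-3+o(1)}\Pr[B]$, uniformly in $\sigma$ and the outcome.*

PROOF. Let $U=\Omega\setminus R$, $m'=m\mu(U)$ and $k'=k\mu(U)$. Then $m'=(1-o(1))\tau$ and $k'=(1-o(1))k$.

Condition on the outcome. This event depends only on the counts in $R$, so the counts in $U$ keep their original distribution. The event $B$ is now equivalent to (2). Let $a_s$ be the probability of (2) given $W(U)=s$. Since $B\cap F$ implies $W(U)=0$, we may assume that $a_0>0$.

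Given $W(U)=r$, the $r$ wrong examples are independent and uniform in $U$. The number $s_t$ of them in $Y_t$ has distribution $\mathrm{Bin}(r,\lambda_t/m')$. For fixed positions of these examples, (2) is the intersection of the following events:

- $C(Y_t\setminus R)\ge j_t$ for all rejected $t$, which has probability $a_0$;
- for each rejected $t$ with $s_t\ge1$, the event $C(Y_t\setminus R)\ge j_t+s_t$.

All of them are increasing in $C$. We apply the Harris inequality, and then Jensen's inequality to the average over positions:
$$a_r\ge a_0\,E\Big[\prod_{t:\,s_t\ge1}\Pr[\mathrm{Poi}(\lambda_t)\ge j_t+s_t]\Big]\ge a_0\exp\Big(-\sum_tc_t\Big).$$
Here $t$ ranges over rejected generations with $\lambda_t>0$, and
$$c_t=\sum_{s=1}^r\Pr[s_t=s]\,\big(-\ln\Pr[\mathrm{Poi}(\lambda_t)\ge j_t+s]\big).$$

Suppose first that $j_t\le0$. Then
$$c_t\le\sum_{s=1}^r\binom rs\frac{\phi_s(\lambda_t)}{(m')^s},\qquad\text{where }\phi_s(\lambda)=-\lambda^s\ln\Pr[\mathrm{Poi}(\lambda)\ge s].$$
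Each $\phi_s$ is continuous on $(0,\infty)$ and tends to zero at both ends, so it is bounded. By (3), $\phi_1\le\ln^22$. Hence $c_t\le r\ln^22/m'+O(\tau^{-2})$.

Suppose now that $j_t\ge1$. No generation is risky at the end of the exploration, so
$$p:=\Pr[\mathrm{Poi}(\lambda_t)<j_t+r]\le\frac1{4(1+\lambda_t)}\le\frac14 .$$
Then $-\ln(1-p)\le4p/3$, and
$$c_t\le\frac{r\lambda_t}{m'}\cdot\frac{4p}3\le\frac r{3m'}<\frac{r\ln^22}{m'}.$$

Summing over at most $T$ generations gives $\sum_tc_t\le r(\kappa-\varepsilon+o(1))\ln\tau$. Consequently,
$$\frac{\Pr[B\cap F]}{\Pr[B]}\le\frac{\Pr[W(U)=0]\,a_0}{\Pr[W(U)=r]\,a_r}\le\frac{r!}{(k')^r}\,\tau^{r(\kappa-\varepsilon)+o(1)}=\tau^{-r\varepsilon/2+o(1)}.$$
The claim follows from $r\varepsilon/2\ge3$. □

#### 4.2.4 Training sets of fixed size

PROOF OF THEOREM 4. The events $B$ of Lemma 4 are disjoint for different pairs of transcript and outcome. They cover $F$, except when $W(\Omega)>2k$ or the conclusion of Lemma 3 fails. Since $\Pr[W(\Omega)>2k]\le e^{-k/3}$, every strategy has
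$$\Pr[F]\le\tau^{-3+o(1)}.$$

Draw $P$ by negating each entry of the truth table of $X_0$ independently with probability $k/\tau$, and sample $S$ uniformly. The resulting training set has the distribution of the Poisson model conditioned on the event $G$ that there are exactly $\tau$ examples and that their inputs are distinct. As $\tau^2\le2^n$,
$$\Pr[G]\ge\Pr[\mathrm{Poi}(\tau)=\tau]\,\big(1-\tau^22^{-n-1}\big)=\Omega(\tau^{-1/2}).$$

Now take any hill climber. If it is local, replace each offspring that differs from its parent on measure more than $\rho/\tau$ by a copy of the parent. Since $T\le3\tau\ln\tau$, this changes the first $T$ generations with probability $o(1)$.

Fix the random choices of the hill climber, and fix the value in $\{0,\dots,\tau\}$ that it is told as the initial fitness. All its later information is determined by the transcript. We thus obtain a strategy, which we let copy the parent wherever the hill climber has stopped or is undefined. On each training set, the true run coincides with the run of one of these $\tau+1$ strategies.

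Averaging over the random choices, the probability of reaching fitness zero within $T$ generations is at most
$$(\tau+1)\,\frac{\tau^{-3+o(1)}}{\Pr[G]}+o(1)=o(1).$$
This is an average over $P$, so the same bound holds for some fixed $P$. □

**COROLLARY 1.** *Let $\tau\to\infty$ with $\tau\le2^{n/2}$. The best worst-case expected runtime of a hill climber is $\Theta(\tau\log\tau)$. Among local hill climbers it is $(1+o(1))\,\tau\ln\tau/\ln^22$, and GSGP with RBM attains this value.*

PROOF. By Theorems 3 and 4, it remains to check that RBM is local. Let $\mu_0,\dots,\mu_{b-1}$ be the measures of the blocks of a sweep. For independent uniform inputs $x$ and $y$, we have $\Pr[Lx=Ly]\le2^{-n}+2^{-\ell}$. Given $Lx\ne Ly$, the inputs share a block with probability at most $1/b+2^{-\ell}$. Hence
$$E\sum_i\Big(\mu_i-\frac1b\Big)^2=\Pr[h(x)=h(y)]-\frac1b\le2^{-n}+2^{1-\ell}\le\frac2{\tau^2}.$$
By Markov's inequality, some block has measure above $(1+\ln\tau)/\tau$ with probability at most $2/\ln^2\tau$. The first $3\tau\ln\tau$ generations involve $O(\log\tau)$ sweeps. So RBM is local with $\rho=1+\ln\tau$. □

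Theorem 4 uses uniformly sampled training sets. So the sampling assumption of [14] does not make the worst problem any easier for local hill climbers, even in the leading constant. It also follows that, from a fixed initial program and under strict selection, the bound for VBM in Theorem 1 has the optimal order on the worst problem.

The assumption about rejected offspring cannot be dropped. Bshouty and Mazzawi [3] proved that $O(\tau\log D/\log\tau)$ suitably chosen subset sums determine any vector in $\mathbb R^D$ with at most $\tau$ non-zero entries. Apply this to the values of $\nu$ on the $D=2^\ell=O(\tau^3)$ fibres of the map $L$ of Definition 3. Each subset sum costs one fitness evaluation, and $L$ is injective on $S$ with high probability. An algorithm that reads all fitness values and has unlimited computing time can therefore fit the training set with $O(\tau)$ evaluations, with high probability.

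## 5. SUMMARY AND FUTURE WORK

The quadratic cost of Fixed Block Mutation comes from separating all examples with a single partition. Its need for random examples comes from building that partition out of input variables. Redrawing a hashed partition after each sweep removes both problems. GSGP then fits every Boolean training set in at most $\tau\ln\tau/\ln^22+O(\tau)$ expected generations, and adds only $O(\tau\log\tau+n\log^2\tau)$ gates in expectation. For growing $\tau\le2^{n/2}$, no hill climber in the sense of Definition 4 improves the order of this runtime, and no local one improves the constant.

Several questions are open. We do not know whether non-local hill climbers can gain any part of the factor 3 left by Theorem 4. That theorem does not cover accepted ties, random initial programs or populations. It would be interesting to know whether semantic crossover can reach linear time. Finally, hashed masks make no use of the structure of the target. Combining them with the operators of Corus and Oliveto [4] might give a system that fits every training set quickly and also generalises on simple targets.

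## 6. REFERENCES

[1] M. Aldridge. Individual testing is optimal for nonadaptive group testing in the linear regime. *IEEE Transactions on Information Theory*, 65(4), 2019.

[2] B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13(7):422–426, 1970.

[3] N. H. Bshouty and H. Mazzawi. On parity check (0,1)-matrix over $\mathbb Z_p$. In *Proc. of SODA*, 2011.

[4] D. Corus and P. S. Oliveto. On the generalisation performance of geometric semantic genetic programming for Boolean functions: Learning block mutations. *ACM Transactions on Evolutionary Learning and Optimization*, 4(4), 2024.

[5] D.-C. Dang, R. Kalkreuth, and A. Opris. Runtime analysis of Cartesian genetic programming in evolving Boolean functions. arXiv:2606.15923, 2026.

[6] H. Einarsson, M. M. Gauy, J. Lengler, F. Meier, A. Mujika, A. Steger, and F. Weissenberger. The linear hidden subset problem for the (1+1) EA with scheduled and adaptive mutation rates. arXiv:1808.05566, 2018.

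[7] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[8] P. Harsha, T. Molli, and A. Shankar. Criticality of AC⁰-formulae. arXiv:2212.08397, 2022.

[9] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40(3):607–620, 1993.

[10] A. Lissovoi and P. S. Oliveto. Computational complexity analysis of genetic programming. In B. Doerr and F. Neumann, editors, *Theory of Evolutionary Computation*, pages 475–518. Springer, 2020.

[11] M. Mézard and C. Toninelli. Group testing with random pools: optimal two-stage algorithms. arXiv:0706.3104, 2007.

[12] A. Moraglio, K. Krawiec, and C. Johnson. Geometric semantic genetic programming. In *Proc. of PPSN*, 2012.

[13] A. Moraglio and A. Mambrini. Runtime analysis of mutation-based geometric semantic genetic programming for basis functions regression. In *Proc. of GECCO*, 2013.

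[14] A. Moraglio, A. Mambrini, and L. Manzoni. Runtime analysis of mutation-based geometric semantic genetic programming on Boolean functions. In *Proc. of FOGA*, 2013.

[15] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

[16] M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences*, 22(3):265–279, 1981.
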